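# Belief revision and almost-everywhere convergence to the truth

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A standard argument for Bayesian conditioning is that it leads to the truth. By Lévy's zero-one law, an agent who eventually sees all the data has credences that converge to the truth value of any Borel hypothesis, except in a set of worlds of prior probability zero (see [10]). The prior is fixed before the hypothesis is named, and the hypothesis may be far too complex to be decided in the limit in every world. Does qualitative belief revision have a theorem of this kind? If so, what takes the place of the null sets? And are the AGM methods [1] then as powerful as any others?

Baltag, Gierasimczuk and Smets [3] proved that conditioning and lexicographic revision can identify the actual world whenever any learning method can, provided that non-well-founded plausibility orders are admitted. Identification, which is also the criterion in recent work on minimal revision [2], requires that there be only countably many worlds. In [4] universality is extended to uncountable spaces, for a question that can be answered in the limit in every world and with a prior built for that question. Here we keep the countable supply of data, but ask one prior to serve for *all Borel hypotheses*. In exchange, the agent may fail on each hypothesis in a negligible set of worlds. Any σ-ideal is allowed as the notion of negligibility.

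Our main result characterizes the problems of this kind that can be solved by revising total preorders on worlds in accordance with the Success and Inclusion postulates. Almost all worlds must fall into countably many locally closed pieces, on each of which the negligible hypotheses are exactly the meager ones. Each piece must also carry an order that dismisses its meager sets but none of its nonempty open sets. These conditions already suffice for conditioning and lexicographic revision, which are therefore universal among such methods. So *Baire category is forced on the agent*, although the problem does not mention it. We also obtain a counterpart of merging of opinions [7]: in almost every world, conditioning on any two successful priors gives identical beliefs about all hypotheses after finitely many observations.

Whether the required orders exist turns on a set-theoretic principle (L), the existence of a generalized Luzin set. If (L) holds, then on every Borel space of worlds a single prior converges to the truth about each hypothesis outside a meager set. On Cantor space no learning method in the sense of [3] can do this. Yet under (L) the AGM methods are *not* universal, since some problem is solvable by revising orders on worlds only if Success or Inclusion is given up. If (L) fails, universality returns, but every method that orders worlds is confined to countably many of them. In the possible-worlds semantics, then, the convergence theorem holds exactly when universality fails, and both statements are independent of ZFC.

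The independence disappears if the prior may rank complete theories, as in Grove's models [11]. We prove in ZFC that conditioning then succeeds for a wider class of category ideals. When the data are closed under disjunction, no consistent, deductively closed agent satisfying Success can handle any other ideal.

Topological notions of smallness have been used before to assess learners, notably by Belot [6] and Lin [16]; see also Kelly [15]. To our knowledge they have not been derived from the requirement of convergence. Luzin sets appear in Dekel and Feinberg's work on testing forecasters [9]. The closest structural result is due to Kechris and Solecki [14], who describe by relative category the ccc σ-ideals generated by closed sets. We assume neither property. We borrow locking sequences from [8] and the ordering of locally closed pieces from [4]. Lemma 7 is a disjoint-refinement argument of the kind used by Taylor for Ulam's problem [17]. All proofs are in the Appendix.

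## 2 Notation and Basic Definitions

We work in ZFC and use the setting of [3], with a countable set $\Phi$ of observable properties.

**Definition 1.** An *epistemic state* is a nonempty set $S\subseteq\mathcal P(\Phi)$ of *worlds*. A *data set* is a finite $\rho\subseteq\Phi$, and $\|\rho\|=\{s\in S:\rho\subseteq s\}$. For a finite sequence $\sigma$ of data sets, $\|\sigma\|$ is the set of worlds satisfying all of them. We call $\sigma$ a *stage* if $\|\sigma\|\ne\emptyset$, and write $*$ for concatenation. A *stream for $s$* is an infinite sequence of data sets whose union is $s$.

There are only countably many stages. A state is *negation-closed* if the sets $\|p\|$, for $p\in\Phi$, are closed under complement. It is *disjunction-closed* if they are closed under binary union, and *Borel* if $S$ is Borel in the product space $2^\Phi$. The *Cantor state* is $2^\omega$, with the values of the bits as data.

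**Hypotheses.** The sets $\|\rho\|$ are a base for the *observational topology* on $S$, which we use unless another is named. A *hypothesis* is a Borel set of this topology. Every countable set of worlds is a hypothesis.

A set is *locally closed* if it is the intersection of an open and a closed set. It is *meager* if it is a countable union of nowhere dense sets. A space is *Baire* if no nonempty open set is meager. We use three standard facts, valid in every space [13, §8]:

- Every Borel set differs from an open set by a meager set.
- Every meager set lies in a countable union of closed nowhere dense sets.
- A subset of a dense subspace is meager in the subspace iff it is meager in the whole space.

**Definition 2.** A *tolerance* is a σ-ideal $I$ of subsets of $S$. Its members are *negligible*, and "almost every" means "outside a negligible set". We write $X\subseteq_I Y$, and say that $Y$ *almost contains* $X$, if $X\setminus Y\in I$. The pair $(S,I)$ is a *problem*.

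**Definition 3.** A tolerance is

- *of Baire type* if there are countably many non-negligible locally closed sets such that every non-negligible hypothesis almost contains one of them;
- *stratified* if there are countably many disjoint, nonempty, locally closed Baire subspaces $Z_i$, the *strata*, such that a hypothesis $H$ is negligible iff $H\cap Z_i$ is meager in $Z_i$ for every $i$.

Both are forms of Baire category.

**Proposition 1.** *The meager sets form a stratified tolerance, and every stratified tolerance is of Baire type. If $I$ is of Baire type, one can discard a negligible hypothesis and declare countably many closed sets open so that the result is a Baire space, in which a hypothesis is meager iff it is negligible.*

## 3 Agents and Belief Revision Methods

**Definition 4.** A *doxastic agent* assigns to each stage a proper filter of hypotheses, its *beliefs*. It satisfies

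- *Success* if it believes $\|\rho\|$ at every stage $\sigma*\rho$;
- *Inclusion* if, whenever it believes $H$ at $\sigma*\rho$, it believes $H\cup(S\setminus\|\rho\|)$ at $\sigma$.

It is *weakly AGM* if it satisfies both.

These are the belief versions of weak data retention and conservative revising in [3, Proposition 1]. We need those versions because most plausible worlds will often not exist.

**Definition 5.** A set $X$ is *coinitial* in a total preorder if for every $w$ there is $u\in X$ with $u\le w$. A *plausibility agent* assigns to each stage $\sigma$ a nonempty set $S^\sigma\subseteq S$ and a total preorder $\le^\sigma$ on it, with more plausible worlds lower. It believes $H$ at $\sigma$ if $S^\sigma\setminus H$ is not coinitial, that is, if for some $w$ all $u\le^\sigma w$ lie in $H$.

No connection between different stages is required. So this covers every belief-revision method of [3], with any prior, as long as consistent data leave a nonempty subset of $S$. It also covers every *learning method*, which conjectures a set of worlds at each stage: make those worlds equally plausible, replacing an empty conjecture by $S$.

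**Iterated Methods.** A *prior* is a total preorder on $S$. On receiving $\rho$:

- *conditioning* (Cond) deletes the worlds outside $\|\rho\|$;
- *lexicographic revision* (Lex) puts $\|\rho\|$ below its complement, keeping the order within each;
- *minimal revision* (Mini) puts the least worlds of $\|\rho\|$, if there are any, below all others.

At a stage $\sigma$, Lex has $\|\sigma\|$ in its prior order below all other worlds. Hence Cond and Lex have the same beliefs at every stage. Both are weakly AGM.

**Complete Theories.** A *complete theory* is an ultrafilter of hypotheses. Each world determines one, but there may be others. A total preorder on complete theories also defines a weakly AGM agent by conditioning. At $\sigma$ it keeps the theories containing $\|\sigma\|$, and believes what belongs to all sufficiently plausible ones. Unless complete theories are mentioned, priors are orders on worlds.

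## 4 Convergence to Truth Almost Everywhere

**Definition 6.** An agent *tracks* $H$ at $s$ if, on every stream for $s$, from some stage on it believes whichever of $H$ and $S\setminus H$ contains $s$. Let $\mathrm{Fail}(H)$ be the set of worlds at which it does not. The agent *solves* $(S,I)$ if $\mathrm{Fail}(H)\in I$ for every hypothesis $H$. A revision method solves a problem if it does so with some prior.

For $I=\{\emptyset\}$ this is identification in the limit, since singletons are hypotheses.

**Two Obstacles.** The Bayesian tolerance is not available to agents with consistent, deductively closed beliefs.

**Proposition 2.** *Let $\mu$ be an atomless probability measure on the hypotheses, and let $\epsilon>0$. For every doxastic agent there is a hypothesis of probability at least $1-\epsilon$ that it never believes.*

Call an agent *confined* if there are two hypotheses that together contain all but countably many worlds, neither of which it ever believes. A confined agent can solve $(S,I)$ only if almost all worlds lie in one countable set.

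**Proposition 3.** *A plausibility agent is confined if each of its orders has a countable coinitial set. This includes learning methods, agents whose orders are well-founded, and agents whose orders are Borel relations on Borel subsets of $2^\Phi$. Minimal revision is confined with every prior.*

**Universality over Complete Theories.** Our first theorem gives a convergence result with no set-theoretic assumption, together with two converses.

**Theorem 1.** *Let $(S,I)$ be a problem.*

*(a) If $I$ is of Baire type, conditioning on a suitable order of complete theories solves $(S,I)$.*

*(b) If $S$ is disjunction-closed and some doxastic agent satisfying Success solves $(S,I)$, then $I$ is of Baire type.*

*(c) For arbitrary $S$, if some plausibility agent solves $(S,I)$, then $I$ is of Baire type.*

Thus on disjunction-closed states this form of conditioning is universal among all doxastic agents satisfying Success.

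**Universality over Possible Worlds.** When the objects ranked are worlds, the postulates force more structure.

**Definition 7.** A *generic order* on a space is a total preorder in which every nonempty open set is coinitial and no meager set is.

**Theorem 2.** *For every problem $(S,I)$ the following are equivalent.*

1. *Some weakly AGM plausibility agent solves it.*
2. *$I$ is stratified by strata that have generic orders.*
3. *Cond solves it.*
4. *Lex solves it.*

The proof first shows that at late stages, in almost every world, the agent has a strongest belief modulo $I$. Inside that belief, Inclusion allows it to learn nothing beyond what the data entail. So every hypothesis must be almost open there, and this identifies the tolerance.

Success in the long run also determines what is believed.

**Theorem 3.** *Suppose that conditioning on a prior solves $(S,I)$, and let $(Z_i)$ be any strata for $I$. For almost every $s$, with $s\in Z_i$, there is a data set $\rho_0\subseteq s$ with the following property. Given any data set $\rho$ with $\rho_0\subseteq\rho\subseteq s$, the agent believes a hypothesis $H$ iff $(Z_i\cap\|\rho\|)\setminus H$ is meager in $Z_i$.*

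The criterion does not mention the prior, and $\rho_0$ does not depend on $H$. Hence, in almost every world, two successful priors eventually agree on all hypotheses at once.

**Existence of Priors.** A family of at most $\aleph_1$ hypotheses can always be served.

**Proposition 4.** *Let $I$ be a stratified tolerance on any state. For every family of at most $\aleph_1$ hypotheses, there is a prior with which Cond and Lex track each member almost everywhere.*

Under the Continuum Hypothesis this covers all hypotheses. The exact assumption needed on Borel states is weaker:

> **(L)** For some regular uncountable cardinal $\kappa$, there is a subset of $2^\omega$ of size $\kappa$ that meets every meager set in fewer than $\kappa$ points.

**Theorem 4.** *(a) Suppose (L) holds. Then Cond and Lex solve every problem with a Borel state and a stratified tolerance. However, some problem on a negation-closed Borel state is solved by a plausibility agent satisfying Success, and by no weakly AGM plausibility agent.*

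*(b) Suppose (L) fails. Then every plausibility agent on every state is confined. Moreover, Cond and Lex solve every problem that any plausibility agent solves.*

**Corollary 1.** *Each of the following is equivalent to (L), and is independent of ZFC if ZFC is consistent.*

1. *On the Cantor state, conditioning on some prior tracks every hypothesis outside a meager set.*
2. *Some plausibility agent solves a problem in which no countable set contains almost all worlds.*
3. *Some problem is solved by a plausibility agent but not by Cond.*

**Fair Streams.** The positive results for Lex survive corrected errors. On a negation-closed state, call a stream of single data *fair* for $s$ if it contains every datum true in $s$ and has finitely many false entries, each followed later by its negation.

**Proposition 5.** *On a negation-closed state, suppose Cond tracks $H$ at $s$. With the same prior, Lex converges to the truth about $H$ on every stream of single data that is fair for $s$.*

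# APPENDIX

## A Preliminary Results: Proofs

**Lemma 1.** *Give a hypothesis $Y$ a topology that refines the observational one and has a countable base of hypotheses. Suppose every non-negligible hypothesis $H\subseteq Y$ almost contains a non-negligible open subset of $Y$. Obtain $Y'$ by deleting all negligible basic open sets. Then $Y\setminus Y'$ is negligible, $Y'$ is Baire, and a hypothesis contained in $Y'$ is negligible iff it is meager in $Y'$.*

*Proof.* Only countably many negligible sets are deleted. A basic set meeting $Y'$ is non-negligible, so every nonempty open subset of $Y'$ is non-negligible.

Let $C$ be closed and nowhere dense in $Y'$. If $C$ were non-negligible, it would almost contain a non-negligible open set $O$. Then $(O\cap Y')\setminus C$ would be nonempty, open in $Y'$ and negligible, which is impossible. So meager sets are negligible, and $Y'$ is Baire. A non-meager hypothesis contains a nonempty open set up to a meager set, and is therefore non-negligible. □

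**Proof of Proposition 1.** Let $W$ be the union of the meager basic open subsets of $S$. Its closure is meager. The complement of that closure is an open Baire subspace, and serves as the only stratum. If it is empty, take no strata.

For a stratified tolerance, the nonempty sets $Z_i\cap\|\rho\|$ witness Baire type. Finally, suppose sets $U_k\cap C_k$ witness Baire type, with $U_k$ open and $C_k$ closed. Declare each $C_k$ open and apply Lemma 1 to $Y=S$. □

For a doxastic agent, a stage $\sigma$ and a hypothesis $H$, put
$$K(\sigma,H)=\{s\in\|\sigma\| : H\text{ is believed at }\sigma*\tau\text{ for every data sequence }\tau\text{ with }s\in\|\tau\|\}.$$

**Lemma 2.** *The set $K(\sigma,H)$ is closed in $\|\sigma\|$, and $K(\sigma,H)\setminus H\subseteq\mathrm{Fail}(H)$. If $H$ is tracked at $s\in H\cap\|\sigma_0\|$, then $s\in K(\sigma,H)$ for some $\sigma$ extending $\sigma_0$. Consequently, if the agent solves $(S,I)$, every hypothesis $H$ is covered, up to a negligible set, by countably many sets $\|\rho\|\cap C\subseteq_I H$ with $C$ closed.*

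*Proof.* The complement of $K(\sigma,H)$ in $\|\sigma\|$ is the union of the sets $\|\sigma*\tau\|$ over the stages $\sigma*\tau$ at which $H$ is not believed. If $s\in K(\sigma,H)\setminus H$, the agent fails on any stream for $s$ that begins with $\sigma$.

The next assertion is the locking argument of [8]. Suppose no suitable $\sigma$ exists. Starting from $\sigma_0$, alternately append the next datum of $s$ (or $\emptyset$) and a sequence true in $s$ after which $H$ is not believed. This gives a stream for $s$ on which the agent fails. The last assertion follows because there are countably many stages. □

Call a hypothesis $b$ a *core* at $\sigma$ if, for every hypothesis $H$,
$$H\text{ is believed at }\sigma\iff b\subseteq_I H.$$
Cores are non-negligible, since $\emptyset$ is never believed. Two cores at the same stage differ by a negligible set.

**Lemma 3.** *Suppose a plausibility agent solves $(S,I)$. For almost every $s$, all sufficiently late stages of every stream for $s$ have cores. In particular, every non-negligible hypothesis almost contains a core.*

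*Proof.* If $\le^\sigma$ has no countable coinitial set, then every countable subset of $S^\sigma$ has a lower bound. The beliefs at $\sigma$ are then closed under countable intersections.

Choose a countable coinitial set at each stage that has one, and let $D$ be their union. At each stage where this is possible, choose a negligible hypothesis whose complement is not believed, and let $N$ be their union. Take $s$ outside the negligible set
$$N\cup\mathrm{Fail}(N)\cup\mathrm{Fail}(D)\cup\bigcup_{t\in D}\mathrm{Fail}(\{t\}).$$

At a late stage $\sigma$ of a stream for $s$, the agent believes $S\setminus N$. By the choice of $N$, it believes the complement of every negligible hypothesis. It also believes either $\{s\}$ or $S\setminus D$. In the second case $\le^\sigma$ has no countable coinitial set. So in both cases its beliefs are closed under countable intersections.

Every non-negligible hypothesis is believed at some stage, and disjoint hypotheses are never believed together. Hence every disjoint family of non-negligible hypotheses is countable.

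Suppose no belief at $\sigma$ is almost contained in all the others. Taking intersections at limit ordinals, we get a decreasing sequence $(b_\alpha)_{\alpha<\omega_1}$ of beliefs with every $b_\alpha\setminus b_{\alpha+1}$ non-negligible. This contradicts the previous paragraph. So some belief $b$ is almost contained in all beliefs. Conversely, if $b\subseteq_I H$, the agent believes both $b$ and the complement of $b\setminus H$, and hence believes $H$.

For the last assertion, choose such an $s$ in $H\setminus\mathrm{Fail}(H)$. □

**Proof of Proposition 2.** List the stages as $\sigma_1,\sigma_2,\dots$. For each $n$, partition $S$ into finitely many hypotheses of measure at most $\epsilon2^{-n}$. By consistency, some cell $A_n$ has a complement that is not believed at $\sigma_n$. Then $S\setminus\bigcup_n A_n$ is never believed. □

**Proof of Proposition 3.** Define $D$ as in the proof of Lemma 3. If every stage has a countable coinitial set, $S\setminus D$ is never believed, and we use it for both hypotheses. An order with a least world has such a set. So does a Borel total preorder on a standard Borel space, since it has no strictly monotone $\omega_1$-sequence [12].

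Each order produced by Mini either has a least world or is the prior itself. It remains to consider a prior with no countable coinitial set. Then for some $p$ neither $\|p\|$ nor its complement is initially believed. Otherwise a countable intersection would give a believed singleton, and hence a least world. The hypotheses $\|p\|\setminus D$ and $S\setminus(\|p\|\cup D)$ are never believed. □

## B Universality over Complete Theories: Proofs

**Proof of Theorem 1(a).** Let the sets $Z_k=U_k\cap C_k$ witness Baire type, with $U_k$ open and $C_k$ closed. Every hypothesis $H$ is covered, up to a negligible set, by those $Z_k$ that it almost contains. Otherwise the remainder would almost contain some $Z_k$, from which it is disjoint.

Call a complete theory *typical* if it contains no negligible hypothesis. By the ultrafilter lemma, every non-negligible hypothesis belongs to a typical theory. Give a theory the binary code whose $k$-th digit is $0$ iff it contains $C_k$. Order the typical theories lexicographically by their codes, and put the others last.

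Fix $H$. Almost every $s\in H$ lies in some $Z_k\subseteq_I H$, and lies in no negligible member of the countable Boolean algebra generated by the $\|p\|$ and the $C_j$. For such an $s$ and all sufficiently large data sets $\rho\subseteq s$, the set $\|\rho\|$ is contained in $U_k$ and misses each $C_j$ with $j\le k$ and $s\notin C_j$.

The intersection of $\|\rho\|$ with the remaining $C_j$, $j\le k$, contains $s$, so it belongs to a typical theory $u$. Let $v\le u$ contain $\|\rho\|$. Then $v$ is typical. Up to position $k$, its code can have zeros only where that of $u$ does. Since $v\le u$, the codes agree up to $k$. So $v$ contains $Z_k$, and being typical it contains $H$.

Thus $H$ is believed given $\rho$. The same argument applies to $S\setminus H$. □

**Proof of Theorem 1(b).** Fix a stage $\sigma$. We claim that for all closed sets $C,C'$,
$$K(\sigma,C)\subseteq C'\quad\text{or}\quad K(\sigma,C')\subseteq C.\tag{1}$$
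Otherwise take $s\in K(\sigma,C)\setminus C'$ and $s'\in K(\sigma,C')\setminus C$. Choose $\rho\subseteq s$ with $\|\rho\|\cap C'=\emptyset$, and $\rho'\subseteq s'$ with $\|\rho'\|\cap C=\emptyset$. By disjunction closure and distributivity, $\|\rho\|\cup\|\rho'\|=\|\pi\|$ for a data set $\pi$. This data set is true in both worlds. So at $\sigma*\pi$ the agent believes $C$, $C'$ and, by Success, $\|\pi\|$. Their intersection is empty, a contradiction.

Let $\mathcal C_\sigma$ consist of the closed sets $C$ with $K(\sigma,C)\notin I$. If it is nonempty, second countability gives members $C_n$ with $\bigcap_nC_n=\bigcap\mathcal C_\sigma$. Call this intersection $P$. Let $\mathcal Z_\sigma$ consist of the sets $K(\sigma,C_n)$, together with $P\cap\|\sigma\|$ if that set is non-negligible. All its members are locally closed and non-negligible.

For each $C\in\mathcal C_\sigma$, the set $C\cap\|\sigma\|$ contains a member of $\mathcal Z_\sigma$. If $K(\sigma,C)\subseteq P$, take $P\cap\|\sigma\|$. Otherwise $K(\sigma,C)\not\subseteq C_n$ for some $n$, and (1) gives $K(\sigma,C_n)\subseteq C$.

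Now let $H$ be a non-negligible hypothesis. By Lemma 2 it almost contains a non-negligible set $\|\rho\|\cap C$ with $C$ closed. The agent tracks $C$ at almost every world of this set. By Lemma 2 again, $C\in\mathcal C_\sigma$ for some $\sigma$ beginning with $\rho$. Hence $H$ almost contains a member of the countable family $\bigcup_\sigma\mathcal Z_\sigma$. □

**Proof of Theorem 1(c).** For each stage with a core, use Lemma 2 to choose a non-negligible locally closed set almost contained in that core. By Lemma 3 these sets witness Baire type. □

## C Universality over Possible Worlds: Proofs

Call a hypothesis $Y$ *plain* if every non-negligible hypothesis $H\subseteq Y$ almost contains a non-negligible set $Y\cap\|\rho\|$.

If $Y$ is plain, so is every hypothesis $Z\subseteq_I Y$. Indeed, given a non-negligible $H\subseteq Z$, apply plainness to $H\cap Y$. The resulting set $Y\cap\|\rho\|$ is almost contained in $Z$, so it differs from $Z\cap\|\rho\|$ by a negligible set.

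**Lemma 4.** *Suppose a plausibility agent solves $(S,I)$, and every non-negligible hypothesis almost contains a plain core. Then $I$ is stratified by strata that have generic orders.*

*Proof.* Choose one plain core at each stage that has one. The complement of their union almost contains none of them, so it is negligible. By Lemma 2, almost all of $S$ is covered by a sequence of locally closed sets, each almost contained in a plain core.

Subtract from each set its predecessors. A finite Boolean combination of open sets is a finite disjoint union of locally closed sets. We thus obtain countably many disjoint locally closed sets that cover almost all of $S$. Each is almost contained in a plain core, and is therefore plain. Apply Lemma 1 to each of them. The resulting sets are still locally closed, and the nonempty ones are strata for $I$.

Let $Z$ be one of these strata, with $Z\subseteq_I b$ for a core $b$ at $\sigma$. A nonempty open subset $O$ of $Z$ is non-negligible and almost contained in $b$. So $S\setminus O$ is not believed at $\sigma$, which means that $O$ is coinitial in $\le^\sigma$. A meager subset of $Z$ lies in a negligible hypothesis, so it is not coinitial.

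Order $Z\cap S^\sigma$ by $\le^\sigma$ and put the rest of $Z$ last. Since $Z$ itself is coinitial in $\le^\sigma$, this order is generic. □

We next combine orders on the strata into one prior. Ordering locally closed pieces is also the central step in [4]. A lexicographic code suffices here.

**Lemma 5.** *Let $(Z_i)$ be strata for $I$. Let $\le_i$ be total preorders on them in which all nonempty open sets are coinitial. For each hypothesis $H$, choose a meager Borel subset $M_i(H)$ of $Z_i$ such that the trace of $H$ on $Z_i\setminus M_i(H)$ is relatively clopen. There is a prior with which Cond tracks, almost everywhere, every $H$ for which no $M_i(H)$ is coinitial in $\le_i$.*

*Proof.* The sets $M_i(H)$ exist because both $H\cap Z_i$ and $Z_i\setminus H$ are open in $Z_i$ up to meager sets.

Write $Z_i=U_i\cap C_i$, with $U_i$ open and $C_i$ closed. Give $s\in Z_i$ the infinite binary code whose $k$-th digit is $0$ iff $k\le i$ and $s\in C_k$. Its last zero is at position $i$. Worlds outside all strata get the code with no zeros and are tied. Order worlds lexicographically by their codes, and order worlds of $Z_i$ with equal codes by $\le_i$.

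Let $s\in Z_i$ lie on none of the boundaries, in $Z_i$, of the sets $C_k\cap Z_i$. These boundaries are nowhere dense, so almost every world qualifies. For all sufficiently large $\rho\subseteq s$:

- $\|\rho\|\subseteq U_i$;
- $\|\rho\|\cap C_k=\emptyset$ whenever $k<i$ and $s\notin C_k$;
- $Z_i\cap\|\rho\|\subseteq C_k$ whenever $k<i$ and $s\in C_k$.

All worlds of $Z_i\cap\|\rho\|$ then have the code of $s$. Any other world of $\|\rho\|$ has digit $1$ at position $i$, and has earlier zeros only where $s$ does. Its code is therefore larger.

So $Z_i\cap\|\rho\|$, ordered by $\le_i$, is an initial segment of $\|\rho\|$. It is also coinitial in $\le_i$. Hence $H$ is believed given $\rho$ iff $(Z_i\cap\|\rho\|)\setminus H$ is not coinitial in $\le_i$.

If moreover $s\in H\setminus M_i(H)$, this set lies inside $M_i(H)$ for large $\rho$, so $H$ is believed. The case $s\notin H\cup M_i(H)$ is symmetric. Finally, $\bigcup_iM_i(H)$ is negligible. □

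**Proof of Theorem 2.** Lemma 5 gives (2) ⇒ (3). Section 3 gives (3) ⇔ (4) and (3) ⇒ (1). For (1) ⇒ (2) we verify the assumption of Lemma 4.

Let $H$ be a non-negligible hypothesis. Choose $s\in H\setminus\mathrm{Fail}(H)$ satisfying the conclusion of Lemma 3, and a stream for $s$ whose data sets increase under inclusion. A late stage $\sigma$ has a core $b\subseteq_I H$. Its last data set contains all the earlier ones, so Success gives $b\subseteq_I\|\sigma\|$.

We show that $b$ is plain. Let $G\subseteq b$ be a non-negligible hypothesis. Almost every world of $G$ has a stream beginning with $\sigma$ on which $G$ is eventually believed. There are countably many data sequences, so for some $\tau$ the agent believes $G$ at $\sigma*\tau$ and $G\cap\|\tau\|\notin I$.

By repeated use of Inclusion, it believes $G\cup(S\setminus\|\tau\|)$ at $\sigma$. Hence $b\cap\|\tau\|\subseteq_I G$. This set is non-negligible, since it contains $G\cap\|\tau\|$. □

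**Proof of Theorem 3.** The beliefs of Cond depend only on the set of data seen, so we treat data sets as stages.

Suppose $b$ is a core at $\rho$, that $\rho'\supseteq\rho$, and that $b\cap\|\rho'\|\notin I$. Then $\|\rho'\|$ is coinitial in $\|\rho\|$. So $H$ is believed at $\rho'$ iff $H\cup(S\setminus\|\rho'\|)$ is believed at $\rho$. It follows that
$$b\cap\|\rho'\|\text{ is a core at }\rho'.\tag{2}$$

Let $G$ be the union of all sets $Z_i\cap\|\rho_0\|$ that are cores at $\rho_0$. By (2), every $s\in G$ has the property in the theorem.

Suppose $S\setminus G$ is non-negligible. Then so is some $Z_i\setminus G$, which by Lemma 3 almost contains a core $b$ at some $\rho$. Since $b\subseteq_I\|\rho\|$ and $b\cap Z_i$ is non-meager in $Z_i$, there is $\rho_0\supseteq\rho$ with $\emptyset\ne Z_i\cap\|\rho_0\|\subseteq_I b$.

This set differs negligibly from $b\cap\|\rho_0\|$. By (2) it is a core at $\rho_0$, and so is contained in $G$. But it is non-negligible and almost contained in $Z_i\setminus G$, a contradiction. □

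## D Existence of Priors: Proofs

We may assume that each stratum either has a point whose complement is meager, or has all its points meager. Indeed, a non-meager singleton is comeager in some open neighborhood. So every nonempty open subset of a stratum contains a nonempty open set of one of these two kinds. Replace the stratum by a maximal disjoint family of such sets. The family is countable and has dense union, so we still have strata for $I$.

A stratum of the first kind has a generic order: put its distinguished point first.

**Proof of Proposition 4.** Let $Z_i$ be of the second kind. List the sets $M_i(H)$ of Lemma 5, for $H$ in the given family, as $(M_\alpha)_{\alpha<\omega_1}$, padding with empty sets if necessary. Recursively choose countable dense sets $E_\alpha\subseteq Z_i$ that avoid the meager set $\bigcup_{\beta<\alpha}(M_\beta\cup E_\beta)$.

Tie the worlds within each $E_\alpha$, put $E_\alpha$ below $E_\beta$ when $\alpha>\beta$, and put the remaining worlds last. Every nonempty open set is coinitial and no $M_\alpha$ is. Apply Lemma 5. □

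**Lemma 6.** *Assume (L). Let $Z$ be a Borel state that is a Baire space and whose points are meager. Then $Z$ has a generic order.*

*Proof.* Delete the boundaries of the sets $\|p\|$ to get a dense comeager Borel set $Z'\subseteq Z$. On $Z'$ the observational topology equals the product topology. Let $K$ be the closure of $Z'$ in $2^\Phi$. By density, meagerness in $Z$, in $Z'$ and in $K$ agree on subsets of $Z'$.

The Borel set $Z'$ is non-meager in every nonempty open subset of $K$, so it is comeager in $K$. An isolated point of $K$ would be a non-meager point of $Z$, so there are none. Hence every nonempty clopen subset of $K$ is homeomorphic to $2^\omega$.

Place a copy of the set given by (L) in each of these countably many clopen sets. Let $X$ be the intersection of their union with $Z'$. Then $X$ has size $\kappa$. It meets every nonempty open subset of $Z$ in $\kappa$ points, and every meager subset in fewer. Order $X$ in the reverse of type $\kappa$, and put the rest of $Z$ last. Since $\kappa$ is regular, this order is generic. □

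**Proof of Theorem 4(a).** The strata of a Borel state are Borel states. So the first assertion follows from Lemma 6 and Theorem 2.

For the second, let $S=(\omega\cup\{\infty\})^\omega$, with data "$x_k=n$" and "$x_k\ne n$" for finite $n$. One may read $x_k$ as the time at which the $k$-th law first fails. Call the product of the discrete topologies the *fine* topology. Its Borel sets are exactly the hypotheses. Let $I$ be its meager ideal. A *cylinder* fixes an initial segment of coordinates. In the fine topology it is a copy of $\omega^\omega$, and so has a generic order by Lemma 6.

At a stage $\sigma$, choose $m$ greater than its length and than every index $k$ it mentions. For $k<m$, set $u_k=n$ if "$x_k=n$" has been seen, and $u_k=\infty$ otherwise. Let $S^\sigma$ be the cylinder of $u$, with a generic order for the fine topology. Since $S^\sigma\subseteq\|\sigma\|$, Success holds.

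On any stream for $x$, the sets $S^\sigma$ eventually lie inside any given cylinder around $x$. For each hypothesis and almost every $x$, the side of the hypothesis containing $x$ is comeager in some such cylinder. That side is eventually believed, so the agent solves $(S,I)$.

By Theorem 2 it remains to show that $I$ is not stratified. Suppose it is. Since $S\notin I$, there is a stratum $Z$. It almost contains a cylinder $Y$, which fixes the coordinates below some $k$.

The set $Y_\infty=\{x\in Y:x_k=\infty\}$ is non-negligible and almost contained in $Z$. So there is $\rho$ with $\emptyset\ne Z\cap\|\rho\|\subseteq_I Y_\infty$. In particular, $\|\rho\|$ meets $Y_\infty$. Changing $x_k$ to a finite value not mentioned in $\rho$ shows that $(Y\cap\|\rho\|)\setminus Y_\infty$ is nonempty.

This last set is open in the fine topology, hence non-negligible. But it is almost contained in $Z\cap\|\rho\|$ and disjoint from $Y_\infty$, a contradiction. □

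For part (b), let $J$ be a proper σ-ideal of hypotheses, and call hypotheses outside it *$J$-positive*. Say that $J$ is *countably based on* a positive set $A$ if there are countably many positive subsets of $A$ such that every positive subset of $A$ almost contains one of them, modulo $J$.

**Lemma 7.** *Let $J_0,J_1,\dots$ be proper σ-ideals of hypotheses, none countably based on any positive set. Then there are pairwise disjoint hypotheses $A_n\notin J_n$.*

*Proof.* We first prove a single step. Let $J$ be one of the ideals, let $A\notin J$, and let $B_n\notin J_n$ for countably many $n$. We find a $J$-positive $A'\subseteq A$ with $B_n\setminus A'\notin J_n$ for all these $n$.

Let $\mathcal G_n$ be the family of hypotheses $X\subseteq A$ with $B_n\setminus X\in J_n$. It is closed under nonempty countable intersections and does not contain $\emptyset$. We need a $J$-positive subset of $A$ that belongs to no $\mathcal G_n$. If $A$ has uncountably many disjoint $J$-positive subsets, one of them will do, since each $\mathcal G_n$ contains at most one.

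Otherwise, the decreasing-sequence argument of Lemma 3 shows that each nonempty $\mathcal G_n$ has a member $c_n$ almost contained, modulo $J$, in all its members. Remove from $A$ those $c_n$ that belong to $J$. The remainder is $J$-positive, and $J$ is not countably based on it. So it has a $J$-positive subset $A'$ that almost contains none of the $J$-positive $c_n$.

If $c_n\notin J$, then $A'\notin\mathcal G_n$ by this choice. If $c_n\in J$, then $A'\notin\mathcal G_n$ because $A'\cap c_n=\emptyset$. This proves the step.

Now start with $B_n=S$ for all $n$. At round $m$, apply the step to $J=J_m$, $A=B_m$ and the sets $B_n$ with $n>m$. Call the result $A_m$, and subtract it from each of those $B_n$. Each $B_n$ is reduced finitely often before it is used, and remains $J_n$-positive. □

**Proof of Theorem 4(b).** Consider a stage $\sigma$ with no countable coinitial set. The hypotheses that are not coinitial in $\le^\sigma$ form a proper σ-ideal $J$.

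Every $J$-positive $B$ splits into two $J$-positive sets. Otherwise, for each $p$, one of $B\cap\|p\|$ and $B\setminus\|p\|$ lies in $J$. Removing these sets would leave a coinitial singleton.

Suppose $J$ is countably based on $A$, with witnesses $B_0,B_1,\dots$. We derive (L). Build a binary tree of $J$-positive sets $A_u$, with $A$ at the root. At level $n$, split $A_u$ into $A_u\cap B_n$ and $A_u\setminus B_n$ if both are positive, and into any two positive sets otherwise. Each $B_n$ then almost contains a cell of level $n+1$. So every positive subset of $A$ almost contains some $A_u$.

Let $f:A\to2^\omega$ send a world to its branch. This map is Borel. If $C\subseteq2^\omega$ is closed and nowhere dense, every $A_u$ has a descendant disjoint from $f^{-1}(C)$. Hence $f^{-1}(C)\in J$. It follows that no meager set has a coinitial preimage.

Choose a strictly descending coinitial sequence $(x_\alpha)_{\alpha<\kappa}$ in $A\cap S^\sigma$, of least possible length. Then $\kappa$ is regular and uncountable. Each meager set contains $f(x_\alpha)$ for only boundedly many $\alpha$. Since singletons are meager, $\{f(x_\alpha):\alpha<\kappa\}$ has size $\kappa$. It witnesses (L), contrary to our assumption.

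So Lemma 7 applies to the ideals of all these stages, each listed twice. It gives pairwise disjoint hypotheses $A^0_\sigma,A^1_\sigma$, both coinitial at $\sigma$. With $D$ as in the proof of Lemma 3, put
$$H_0=\Big(\bigcup_\sigma A^0_\sigma\Big)\setminus D,\qquad H_1=S\setminus(H_0\cup D).$$

At a stage with a countable coinitial set, $D$ is coinitial and misses both hypotheses. At any other stage, $A^1_\sigma$ misses $H_0$ and $A^0_\sigma$ misses $H_1$. So neither is ever believed, and the agent is confined.

Now suppose the agent solves $(S,I)$. Then $H_0$ and $H_1$ are negligible. So every non-negligible hypothesis contains a non-negligible singleton. By Lemma 3 that singleton almost contains a core, which is plain because singletons are. Lemma 4 and Theorem 2 show that Cond and Lex solve $(S,I)$. □

**Proof of Corollary 1.** If (L) holds, all three statements follow from Proposition 1 and Theorem 4(a). If it fails, Theorem 4(b) refutes all three.

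The Continuum Hypothesis implies (L), by the classical construction of a Luzin set. Conversely, a witness to (L) is non-meager and, by regularity, cannot be covered by fewer than $\kappa$ meager sets. So (L) implies $\mathrm{non}(\mathcal M)\le\kappa\le\mathrm{cov}(\mathcal M)$, where $\mathrm{non}(\mathcal M)$ is the least size of a non-meager set and $\mathrm{cov}(\mathcal M)$ is the least number of meager sets covering $2^\omega$. Adding $\aleph_2$ random reals to a model of the Continuum Hypothesis gives $\mathrm{cov}(\mathcal M)=\aleph_1$ and $\mathrm{non}(\mathcal M)=\aleph_2$ [5]. In that model (L) fails. □

## E Fair Streams: Proof

**Proof of Proposition 5.** We use the error-correcting property of Lex, as in [3, Proposition 15]. Consider any time after all errors have occurred and been corrected. Let $\rho$ be the set of true data seen so far. All worlds of $\|\rho\|$ agree with $s$ on every datum received, so they retain their prior order.

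Let $t\notin\|\rho\|$. The last datum received on which $t$ and $s$ differ is true in $s$, since otherwise its later correction would also distinguish them. That datum put every world of $\|\rho\|$ strictly below $t$, and no later datum changed this.

So Lex has exactly the beliefs of Cond given $\rho$. Replacing the false entries by $\emptyset$ gives a stream for $s$, on which Cond converges to the truth about $H$. □
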